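# Sharp Stability and Associativity Gap of the HyperCube Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

The HyperCube objective of a quasigroup of order $n$ is known to be at least $3n^2$, with equality only at the regular representation of a group. We determine the structure of solutions above this value. Every feasible point with excess $\Delta\le\eta_0n$, where $\eta_0>0$ is an absolute constant, lies within squared Frobenius distance $O(\Delta)$ of the regular representation of a group of order $n$. Both the rate and the range are optimal up to constants. We then show that the least excess of a quasigroup not isotopic to a group is $\Theta(n^{2/3}\log p)$, where $p$ is the least prime factor of $n$. This gap is asymptotic to $12n^{2/3}$ for even $n$, and to $12\sqrt[3]{3}\,n^{2/3}$ for odd multiples of $3$.

## 1. Introduction

A continuous objective can serve as a test for group structure only if nearly optimal solutions retain that structure. The HyperCube model of Huh (2025) factorizes an operation table into three families of matrices, and its regularizer was observed to select unitary group representations. Huh and Jeong (2025) proved, under their Perfect Alignment Conjecture, that for a group of order $n$ the minimum is $3n^2$ and every minimizer is equivalent to the regular representation.

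The closest earlier work is that of Huh, Horesh and Jeong (2025). They removed the alignment hypothesis and showed that a quasigroup attains $3n^2$ exactly when it is isotopic to a group. By compactness, they also separated the remaining tables of order $n$ from $3n^2$ by some *associativity gap* $\varepsilon_n>0$. This leaves open the size of the gap, and the quantitative structure of solutions that are only close to optimal.

In this paper, we answer both questions for quasigroups. We extend the structure theorem from exact minimizers to all feasible points with excess at most $\eta_0n$, with an optimal error bound and without assuming associativity (Theorem 10). We then compute the optimal value asymptotically for all tables sufficiently near a group (Theorem 11). Finally, we prove (Theorem 14) that

$$\varepsilon_n\asymp n^{2/3}\log p\quad(n\ge5),\qquad\qquad \varepsilon_n=(12+o(1))\,n^{2/3}\quad(n\text{ even}).$$

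The exponent $2/3$ arises because, near a regular representation, only the cubic term of a perturbation is large enough to change an entry of the table. The logarithm comes from a weighted form of the theorem of Drápal and Kepka (1989) on distances between group tables and Latin squares.

## 2. Setup and notation

Let $(G,\circ)$ be a quasigroup of order $n$, with table $\delta_{abc}=\mathbf 1\{a\circ b=c\}$. A *cell* of $\delta$ is a triple with $\delta_{abc}=1$. A *line* is a row $a$, a column $b$ or a symbol $c$. Two lines of different types lie in exactly one cell. The *distance* between two tables is the number of pairs $(a,b)$ at which their products differ.

We write $|X|$ for the unnormalized Frobenius norm, $\|X\|=|X|/\sqrt n$ for the normalized one, and $\|X\|_{\rm op}$ for the operator norm. Averages $\mathbb E$ are uniform. All constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute.

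A triple $\Theta=(A,B,C)$ of families of complex $n\times n$ matrices is *feasible* if

$$\tfrac1n\operatorname{Tr}(A_aB_bC_c)=\delta_{abc}\qquad\text{for all }a,b,c\in G.\tag{1}$$

We write $\Theta_\ell$ for the slice attached to the line $\ell$. The objective and the *excess* are

$$\mathcal H(\Theta)=\sum_{a,b,c}\delta_{abc}\big(\|A_aB_b\|^2+\|B_bC_c\|^2+\|C_cA_a\|^2\big),\qquad \Delta=\mathcal H(\Theta)-3n^2.\tag{2}$$

Both (1) and (2) are invariant under the unitary gauge $(A_a,B_b,C_c)\mapsto(UA_aV^\dagger,VB_bW^\dagger,WC_cU^\dagger)$.

A table $\delta^*$ is a *group isotope* if $\delta^*_{abc}=\mathbf 1\{\phi(a)\psi(b)=\chi(c)\}$ for some group $\Gamma$ and bijections $\phi,\psi,\chi:G\to\Gamma$. A *regular triple* for $\delta^*$ is a unitary gauge transform of $\big(\rho_r(\phi(a)),\rho_r(\psi(b)),\rho_r(\chi(c))^\dagger\big)$, where $\rho_r$ is the left-regular representation of $\Gamma$. If $\delta^*$ is itself a group table, one may take that group for $\Gamma$ and identity maps for $\phi,\psi,\chi$ (Huh and Jeong, 2025, Appendix A).

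Let $\mathcal H_{\inf}(\delta)$ be the infimum of $\mathcal H$ over feasible triples. Quasigroups that are not group isotopes exist for every $n\ge5$, and for these $n$ we define

$$\varepsilon_n:=\min\{\mathcal H_{\inf}(\delta)-3n^2:\ \delta\text{ is a quasigroup table of order }n\text{, not a group isotope}\}.$$

**Remark 1** Feasible triples always exist. With standard basis vectors $e_g$ and a fixed $o\in G$, take

$$A_a=n^{1/3}e_oe_a^\dagger,\qquad B_b=n^{1/3}\sum_ae_ae_{a\circ b}^\dagger,\qquad C_c=n^{1/3}e_ce_o^\dagger.$$

Direct differentiation shows that this is a critical point of the Lagrangian $\mathcal H-4n^{-2/3}\sum\delta_{abc}\Re\operatorname{Tr}(A_aB_bC_c)$. For $n\ge2$, the rank-one matrix $C_cA_a$ is not a multiple of $B_b^\dagger$. Thus the Perfect Alignment Conjecture, which asserts such proportionality at every stationary point for a group, fails as stated. We make no alignment assumption.

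## 3. Decomposition and Bounds

### 3.1. Decomposition into Cell Defects

Define the **defect** of three $n\times n$ matrices by

$$D(X,Y,Z):=|XY|^2+|YZ|^2+|ZX|^2-4\Re\operatorname{Tr}(XYZ)+n,$$

and put $D_{abc}=D(A_a,B_b,C_c)$. For a feasible triple, (1) gives

$$n\Delta=\sum_{a,b,c}\delta_{abc}D_{abc}.\tag{3}$$

The nonnegativity in the next lemma is a form of the matrix AM–GM inequality of Huh, Horesh and Jeong (2025), and the block-cyclic matrix in the proof is theirs. We add a stability estimate.

**Lemma 2 (Small Defect Forces Near-Unitarity)** *Always $D\ge0$. There is an absolute $D_0>0$ such that, if $D=D(X,Y,Z)\le D_0$, then each of $X,Y,Z$ is within distance $O(\sqrt D)$ of a unitary matrix in the norm $|\cdot|$.*

**Proof** Let

$$M=\begin{pmatrix}0&X&0\\0&0&Y\\Z&0&0\end{pmatrix},\qquad\text{so that}\qquad D=|M^2|^2-\tfrac43\Re\operatorname{Tr}M^3+n.$$

Choose an orthonormal basis in which $M$ is upper triangular, with diagonal $\lambda_1,\dots,\lambda_{3n}$. Let $N$ be the strictly upper triangular part of $M^2$. Then $D=|N|^2+\sum_if(\lambda_i)$, where

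$$f(\lambda)=|\lambda|^4-\tfrac43\Re\lambda^3+\tfrac13=\tfrac23|\lambda^2-\bar\lambda|^2+\tfrac13(|\lambda|^2-1)^2\ge0.$$

Suppose $D\le D_0$. Then the $\lambda_i$ are bounded, and $\lambda^3-1=\lambda(\lambda^2-\bar\lambda)+(|\lambda|^2-1)$ shows that $\lambda_i$ is within $O(\sqrt{f(\lambda_i)})$ of a cube root of unity. Let $\Omega$ be the diagonal unitary formed from these roots. We have $|M^2-\Omega^2|\lesssim\sqrt D$.

On the discs of radius $1/2$ about the cube roots of unity, let $h$ be the holomorphic square root with $h(\omega^2)=\omega$ whenever $\omega^3=1$. For small $D_0$, we have $h(\lambda^2)=\lambda$ near the spectrum of $M$. Hence $h(M^2)=M$, and also $h(\Omega^2)=\Omega$. On the circles of radius $1/4$ about the three roots, the resolvents of $\Omega^2$ and $M^2$ have operator norms at most $4$ and $8$. Cauchy's formula and the resolvent identity give

$$|M-\Omega|\lesssim|M^2-\Omega^2|\lesssim\sqrt D.$$

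Therefore $|M^\dagger M-I|\lesssim\sqrt D$. In the original basis, $M^\dagger M=\operatorname{diag}(Z^\dagger Z,X^\dagger X,Y^\dagger Y)$. By the singular value decomposition, the distance from $X$ to the unitary group is at most $|X^\dagger X-I|$, and likewise for $Y,Z$. ■

**Lemma 3 (Two Slices Control the Third)** *Let $V,W$ be unitary and let $|Y-V|,|Z-W|\le s\le1/2$. Then every matrix $X$ satisfies*

$$\sqrt2\,(1-s)\,|X-(VW)^\dagger|\le\sqrt{D(X,Y,Z)}+O(s).$$

*The same holds after a cyclic permutation of the three matrices.*

**Proof** As a function of $X$, the defect is a nonnegative real quadratic polynomial. Its quadratic part is $q(X)=|XY|^2+|ZX|^2\ge2(1-s)^2|X|^2$. If $X_1$ is its minimizer, then $q(X-X_1)\le D(X,Y,Z)$ for all $X$.

Put $X_0=(VW)^\dagger$, $y=Y-V$ and $z=Z-W$. The real polynomial $t\mapsto D(X_0,V+ty,W+tz)$ is nonnegative and vanishes at $0$, so it has no linear term. Each higher coefficient is a sum of boundedly many traces of products of unitaries with at least two factors from $y,z,y^\dagger,z^\dagger$. Each such trace has modulus at most $s^2$. Thus $q(X_0-X_1)\le D(X_0,Y,Z)\lesssim s^2$. Now apply the triangle inequality for the norm $\sqrt q$. ■

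### 3.2. Cubic Factorizations and an Upper Bound

A **cubic factorization** of a tensor $T\in\mathbb C^{G\times G\times G}$ consists of $w\times w$ matrices with $\operatorname{Tr}(X_aY_bZ_c)=T_{abc}$ for all $a,b,c$. We call $w$ its *width* and

$$t=\sum_a|X_a|^2+\sum_b|Y_b|^2+\sum_c|Z_c|^2$$

its *weight*. Define $\Phi(T):=2\inf t$, over cubic factorizations of all widths. This quantity depends only on the pattern of nonzero entries of $T$ and their values, and not on $n$.

Direct sums add tensors, widths and weights. In particular, **one entry can be changed by $\lambda$ at the cost of width $1$ and weight $3|\lambda|^{2/3}$.** So the difference of two tables at distance $m$ has a cubic factorization of width $2m$ and weight $6m$.

**Lemma 4 (Upper Bound)** *Let $n\ge64$ and let $\delta^*$ be a group isotope. If $\delta-\delta^*$ has a cubic factorization of width $w\le n/4$ and weight $t$, then*

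$$\mathcal H_{\inf}(\delta)\le3n^2+2tn^{2/3}+t^2n^{1/3}.$$

**Proof** Relabel so that $\delta^*$ is the table of $\Gamma$. Irreducible representations of $\Gamma$ have dimension at most $\sqrt n$. Hence $\rho_r$ splits into three orthogonal invariant subspaces, each of dimension at least $n/4$. Choose isometries $I_1,I_2,I_3$ from $\mathbb C^w$ into these subspaces, and set

$$x_a=n^{1/3}I_1X_aI_2^\dagger,\qquad y_b=n^{1/3}I_2Y_bI_3^\dagger,\qquad z_c=n^{1/3}I_3Z_cI_1^\dagger,$$

$$A_a=\rho_r(a)+x_a,\qquad B_b=\rho_r(b)+y_b,\qquad C_c=\rho_r(c)^\dagger+z_c.$$

A term of $A_aB_bC_c$ containing one or two perturbations has zero diagonal blocks. Hence $\operatorname{Tr}(A_aB_bC_c)=n\delta^*_{abc}+n\operatorname{Tr}(X_aY_bZ_c)=n\delta_{abc}$, and the triple is feasible.

The four terms of $A_aB_b$ occupy disjoint blocks, so

$$|A_aB_b|^2=n+|x_a|^2+|y_b|^2+|x_ay_b|^2.$$

The same holds cyclically. Sum over all pairs, use $|x_ay_b|\le|x_a||y_b|$, and divide by $n$. ■

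## 4. Structure under Small Excess

We now show that a feasible triple of small excess is close to a regular triple. We first round the slices to unitaries, then build a group, and then build a representation of it.

Throughout this section, $\Theta$ is feasible and $\eta:=\Delta/n\le\eta_0$. Let $d_\ell$ be the average defect of the $n$ cells on the line $\ell$. By (3), the $d_\ell$ have sum $\Delta$, and hence mean $\eta$, over the lines of each type.

Call $\ell$ **good** if $d_\ell\le\theta$. The absolute constant $\theta\le D_0$ is fixed in Lemma 5, and $\eta_0\le\theta/100$ is chosen sufficiently small afterwards. At most $n/100$ lines of each type are not good.

Let $U_a,V_b,P_c^\dagger$ be unitaries nearest to $A_a,B_b,C_c$ in the norm $|\cdot|$, and let $r_\ell$ be the corresponding distances. Put $\sigma=1/200$, and write $X\approx_kY$ for $\|X-Y\|\le k\sigma$.

**Lemma 5 (Rounding to Unitaries)** *For a suitable $\theta$, every cell $(a,b,c)$ with at least two good lines satisfies $U_aV_b\approx_1P_c$ and*

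$$r_a^2+r_b^2+r_c^2+|U_aV_b-P_c|^2\lesssim D_{abc}+d_a+d_b+d_c.\tag{4}$$

*Moreover, $\sum_\ell r_\ell^2\lesssim\Delta$. Within each of the families $U$, $V$, $P$, matrices with distinct indices are more than $1/2$ apart in the norm $\|\cdot\|$.*

**Proof** A good line $\ell$ contains a cell of defect at most $d_\ell$. Lemma 2 gives $r_\ell^2\lesssim d_\ell$, so $r_\ell\le1/10$ when $\theta$ is small.

If $b,c$ are good, Lemma 3 gives $|A_a-P_cV_b^\dagger|\lesssim\sqrt{D_{abc}}+r_b+r_c$. The left side is at least $r_a$, and therefore at least $\frac12|U_aV_b-P_c|$. The other cases are cyclic, so (4) holds.

On any line $\ell$, at least $98\%$ of the cells have both other lines good. Averaging (4) over these cells gives $r_\ell^2\lesssim d_\ell+\eta$. Hence $\sum_\ell r_\ell^2\lesssim\Delta$.

A cell on a good line has defect at most $\theta n$, and every $d_\ell$ is at most $\Delta\le\theta n$. So the right side of (4) is at most $4\theta n$. For small $\theta$, this gives $U_aV_b\approx_1P_c$, and also $r_\ell\le\sigma\sqrt n$ for every line.

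Finally, let $c\ne c'$ and choose a cell $(a,b,c)$ with $a,b$ good. Since $\|A_a\|_{\rm op},\|B_b\|_{\rm op}\le1.1$, feasibility gives

$$1=\tfrac1n\operatorname{Tr}\big(A_aB_b(C_c-C_{c'})\big)\le1.21\,\|C_c-C_{c'}\|.$$

Thus $\|P_c-P_{c'}\|\ge1/1.21-2\sigma>1/2$. Rows and columns are treated in the same way. ■

The next argument is a self-correction in the spirit of Blum, Luby and Rubinfeld (1993).

**Lemma 6 (Recovery of the Group)** *There is a group isotope $\delta^*$ of order $n$ such that $\delta_{abc}=\delta^*_{abc}$ whenever at least two of $a,b,c$ are good.*

**Proof** Fix a good row $a_0$ and a good column $b_0$, and choose the gauge with $U_{a_0}=V_{b_0}=I$. Relabel each row $a$ by $a\circ b_0$ and each column $b$ by $a_0\circ b$. Let $L$ be the set of labels that are good both as a row and as a column, so $|L|\ge0.98n$. By Lemma 5, $U_x\approx_1P_x\approx_1V_x$ for $x\in L$. Consequently,

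$$P_xP_y\approx_3P_{x\circ y}\qquad(x,y\in L).$$

Now let $x,y$ be arbitrary, and write $x=x_1\circ x_2$ with $x_1,x_2\in L$. We can write $y=y_1\circ y_2$ so that $y_1$, $y_2$, $u=x_2\circ y_1$ and $v=x_1\circ u$ all lie in $L$, because each of these is a bijective function of $y_1$. Then

$$P_xP_y\approx_6P_{x_1}P_{x_2}P_{y_1}P_{y_2}\approx_9P_{v\circ y_2}.$$

By the separation in Lemma 5, there is a unique label $xy$ with $P_xP_y\approx_{15}P_{xy}$. This product is associative, since $P_{(xy)z}\approx_{60}P_{x(yz)}$ and $60\sigma<1/2$. It is cancellative, since $xy=xy'$ or $yx=y'x$ implies $P_y\approx_{30}P_{y'}$. A finite cancellative semigroup is a group, and we call this one $\Gamma$.

For any row $a$, choose a cell $(a,b,c)$ with $b\in L$ and $c$ good, and put $\phi(a)=cb^{-1}$. Then $U_aP_b\approx_2P_c\approx_{15}P_{\phi(a)}P_b$, so $U_a\approx_{17}P_{\phi(a)}$. Likewise there is a map $\psi$ with $V_b\approx_{17}P_{\psi(b)}$ for all $b$. Separation makes $\phi$ and $\psi$ injective, hence bijective.

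For a cell of $\delta$ with two good lines, $P_{\phi(a)\psi(b)}\approx_{50}P_c$, so $\phi(a)\psi(b)=c$. Define $\delta^*$ by this equation. Two lines determine exactly one cell in either table, so the lemma follows. ■

We relabel by $\phi,\psi$, so that $\delta^*$ is the table of $\Gamma$. To control its remaining cells, we use the configuration from the classical quadrangle criterion (Dénes and Keedwell, 1974).

Given a cell $(a,b,ab)$, choose $a',b',g\in\Gamma$ independently and uniformly, and list the eight cells

$$(x,\,y,\,xy),\qquad(xg,\,g^{-1}y,\,xy),\qquad x\in\{a,a'\},\ y\in\{b,b'\}.$$

The first is the given cell, and we call the other seven its **companions**. Three companions are uniform on row $a$, column $b$ and symbol $ab$, respectively. The other four are uniform on the whole table. Each of the nine lines

$$a',\ ag,\ a'g;\qquad b',\ g^{-1}b,\ g^{-1}b';\qquad ab',\ a'b,\ a'b'$$

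is uniform, and every companion contains at least two of them.

**Lemma 7 (Quadrangle Inequality)** *Let $u_x,v_x,p_x$ $(x\in\Gamma)$ lie in a group with a bi-invariant metric, and let $e(x,y)$ be the distance from $u_xv_y$ to $p_{xy}$. Then $e(a,b)$ is at most the sum of $e$ over the seven companions. In particular, distinct group isotopes of order $n$ are at distance at least $n/7$.*

**Proof** The identity $u_av_b=(u_av_{b'})(u_{a'}v_{b'})^{-1}(u_{a'}v_b)$ bounds the distance from $u_av_b$ to $p_{ab'}p_{a'b'}^{-1}p_{a'b}$ by three companion errors. In the same way, three more bound the distance from $u_{ag}v_{g^{-1}b}$ to that element. The seventh is the distance from $u_{ag}v_{g^{-1}b}$ to $p_{ab}$.

For the last claim, let $u,v,p$ be the bijections defining a second group isotope, at distance $m>0$, and use the discrete metric. A cell at which the tables differ always has a companion at which they differ. Each companion has this property with probability at most $m/n$, so $7m/n\ge1$. ■

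Gowers and Hatami (2017) proved Hilbert–Schmidt stability for approximate representations. We use the dilation and averaged-projection method of Burger, Ozawa and Thom (2013) and De Chiffre, Ozawa and Thom (2019). We include the argument because we need the dimension to remain exactly $n$.

**Lemma 8 (Recovery of a Representation)** *There are a representation $\rho:\Gamma\to U(n)$ and unitaries $R,R'$ such that*

$$A^*_a=\rho(a)R,\qquad B^*_b=R^\dagger\rho(b)R',\qquad C^*_c=(\rho(c)R')^\dagger$$

*satisfy $\sum_\ell|\Theta_\ell-\Theta^*_\ell|^2\lesssim\Delta$.*

**Proof** Put $e(a,b)=|U_aV_b-P_{ab}|$. With probability at least $0.91$, all nine random lines are good. On this event, the companions are cells of $\delta$ by Lemma 6, and they satisfy (4). Squaring the inequality of Lemma 7 and averaging over this event gives $e(a,b)^2\lesssim d_a+d_b+d_c+\eta$, where $c=ab$. Thus $\mathbb E\,e^2\lesssim\eta$.

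Give $\ell^2(\Gamma;\mathbb C^n)$ the normalized counting measure, and let $(\lambda(a)f)(x)=f(a^{-1}x)$. Define isometries from $\mathbb C^n$ into this space by $(Jv)(x)=P_x^\dagger v$ and $(J'v)(x)=V_x^\dagger v$. Then

$$\mathbb E_a|\lambda(a)J'-JU_a|^2=\mathbb E\,e^2\lesssim\eta.\tag{5}$$

Hence the projections $\Pi=JJ^\dagger$ and $\Pi'=J'J'^\dagger$ satisfy $\mathbb E_a|\lambda(a)\Pi'\lambda(a)^\dagger-\Pi|^2\lesssim\eta$. The average $S=\mathbb E_a\lambda(a)\Pi'\lambda(a)^\dagger$ commutes with $\lambda$, and $|S-\Pi|\lesssim\sqrt\eta$.

Let $\Pi_0$ be the spectral projection of $S$ for $(1/2,\infty)$. It is an orthogonal projection nearest to $S$, so $|\Pi_0-\Pi|\le2|S-\Pi|\lesssim\sqrt\eta$. For small $\eta_0$ this distance is below $1$, so $\Pi_0$ has rank $n$. Since $\Pi_0$ commutes with $\lambda$, we also have $|\Pi_0-\Pi'|\lesssim\sqrt\eta$.

The polar parts $J_0,J_0'$ of $\Pi_0J,\Pi_0J'$ are isometries onto the range of $\Pi_0$. A polar part is a nearest isometry, so $|J_0-J|,|J_0'-J'|\lesssim\sqrt\eta$. Set $\rho(a)=J_0^\dagger\lambda(a)J_0$ and $R=J_0^\dagger J_0'$. Then $A_a^*=J_0^\dagger\lambda(a)J_0'$, and (5) gives

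$$\mathbb E_a|A_a^*-U_a|^2\lesssim\eta,\qquad\text{hence}\qquad\mathbb E_{a,b}|A_a^*V_b-P_{ab}|^2\lesssim\eta.$$

Choose $b_1$ with $\mathbb E_a|A_a^*V_{b_1}-P_{ab_1}|^2\lesssim\eta$, and put $R'=\rho(b_1)^\dagger RV_{b_1}$. Then $\mathbb E_c|\rho(c)R'-P_c|^2\lesssim\eta$. Also $|V_b-B_b^*|=|A_a^*V_b-\rho(ab)R'|$, whose mean square is now $O(\eta)$. Multiply these three estimates by $n$ and use $\sum_\ell r_\ell^2\lesssim\Delta$. ■

Write $x_a=A_a-A_a^*$, $y_b=B_b-B_b^*$ and $z_c=C_c-C_c^*$. Expanding the product gives

$$\begin{aligned}n\delta_{abc}-\operatorname{Tr}\rho(abc^{-1})={}&\operatorname{Tr}(x_aB_b^*C_c^*)+\operatorname{Tr}(y_bC_c^*A_a^*)+\operatorname{Tr}(z_cA_a^*B_b^*)\\&+O\big(|x_a||y_b|+|y_b||z_c|+|z_c||x_a|\big)+\operatorname{Tr}(x_ay_bz_c).\end{aligned}\tag{6}$$

**Lemma 9 (Regularity)** *The representation $\rho$ is unitarily equivalent to $\rho_r$.*

**Proof** Let $k_\pi$ be the multiplicity in $\rho$ of the irreducible representation $\pi$. By orthogonality of characters,

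$$\xi^2:=\sum_\pi(k_\pi-\dim\pi)^2=\mathbb E_g\big|n\mathbf 1\{g=1\}-\operatorname{Tr}\rho(g)\big|^2.$$

For a matrix $F$, let $F_\pi$ be the sum of its diagonal blocks on the $k_\pi$ copies of $\pi$. Schur orthogonality and Cauchy–Schwarz give

$$\mathbb E_g|\operatorname{Tr}(F\rho(g))|^2=\sum_\pi\frac{|F_\pi|^2}{\dim\pi}\le\max_\pi\frac{k_\pi}{\dim\pi}\,|F|^2\le(1+\xi)|F|^2.$$

Take $a,b,c$ independent and uniform in (6). Each linear term has the form $\operatorname{Tr}(F\rho(g))$, where $g$ is uniform and independent of $F$, and $\mathbb E|F|^2\lesssim\eta$. By independence, the other terms on the right have mean square $O(\eta^2)$. So the right side has mean square $O((1+\xi)\eta)$.

Conditionally on any value of $abc^{-1}$, all three lines are good with probability at least $0.97$. In that case $\delta_{abc}=\mathbf 1\{abc^{-1}=1\}$ by Lemma 6. Hence $0.97\,\xi^2\lesssim(1+\xi)\eta$. For small $\eta_0$ this forces $\xi<1$. Since $\xi^2$ is an integer, $\xi=0$. ■

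These lemmas yield the structure theorem. Its case $\Delta=0$ is the earlier classification of global minimizers.

**Theorem 10 (Structure of Near-Minimizers)** *There is an absolute $\eta_0>0$ with the following property. Let $\delta$ be any quasigroup table of order $n$, and let $\Theta$ be feasible with excess $\Delta\le\eta_0n$. Then there are a group isotope $\delta^*$ of order $n$ and a regular triple $\Theta^*$ for $\delta^*$ such that*

$$\sum_a|A_a-A_a^*|^2+\sum_b|B_b-B_b^*|^2+\sum_c|C_c-C_c^*|^2\lesssim\Delta.\tag{7}$$

*The differences $(x,y,z)=\Theta-\Theta^*$ satisfy, for all $a,b,c$,*

$$\delta_{abc}-\delta^*_{abc}=\tfrac1n\operatorname{Tr}(x_ay_bz_c)+O\big(\sqrt{\Delta/n}\big),\tag{8}$$

$$\delta_{abc}\ne\delta^*_{abc}\quad\Longrightarrow\quad|x_a||y_b||z_c|\ge n/2.\tag{9}$$

*The tables $\delta$ and $\delta^*$ are at distance $O(\Delta^3/n^2)$. If $\delta$ is a group isotope, then $\delta^*=\delta$.*

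**Proof** Lemmas 8 and 9 give (7), together with $\operatorname{Tr}\rho(abc^{-1})=n\delta^*_{abc}$. The linear terms in (6) are $O(\sqrt{n\Delta})$ and the quadratic terms are $O(\Delta)$, which proves (8). For small $\eta_0$, the error in (8) is at most $1/2$, which proves (9).

Square (9) and sum over the triples where the tables differ. By (7), their distance $m$ satisfies $mn^2\lesssim\Delta^3$. In particular $m<n/7$ for small $\eta_0$, and Lemma 7 gives the last claim. ■

*The rate in (7) is optimal.* In the construction of Lemma 4, take $Y=Z=0$ and a single nonzero $x_a$ of rank one. Then $\Delta=2|x_a|^2$. The largest singular value of $A_a$ is $\frac12\big(|x_a|+\sqrt{|x_a|^2+4}\big)$, so the squared distance from $A_a$ to every unitary is at least $\Delta/8$.

*The range is optimal up to the value of $\eta_0$.* For $G=S_3\times\mathbb Z_k$, the regular representation contains two copies of a two-dimensional irreducible representation. On the first copy, multiply all slices by $2^{1/3}$. On the second, put $A_a=\tau I$ and $B_b=C_c=0$. This triple is feasible with $\Delta=12(2^{1/3}-1)n$ for every $\tau$, while its distance from all regular triples tends to infinity with $\tau$.

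## 5. The Associativity Gap

Equation (8) says that every solution of small excess contains an approximate cubic factorization of $\delta-\delta^*$. We use this to show that the construction of Lemma 4 is asymptotically optimal.

Call a line **active** if it occurs in a triple where $\delta$ and $\delta^*$ differ. For tables at distance $m$, there are at most $m$ active lines of each type.

**Theorem 11 (Optimal Value near a Group)** *Let $n$ be sufficiently large, and let the quasigroup table $\delta$ be at distance $m$ from a group isotope $\delta^*$, where $1\le m\le n^{1/40}$. Then*

$$\mathcal H_{\inf}(\delta)=3n^2+n^{2/3}\Big(\Phi(\delta-\delta^*)+O(m^4n^{-1/9})\Big).$$

**Proof** Put $T=\delta-\delta^*$.

*1. Upper bound.* Take a cubic factorization of $T$ with $2t\le\Phi(T)+1/n$, so that $t\lesssim m$. We may assume that it vanishes on inactive lines.

If its width exceeds $w=\lfloor n/8\rfloor$, let $Q$ project onto $w$ leading eigenvectors of $\sum X_a^\dagger X_a+\sum Y_b^\dagger Y_b+\sum Z_c^\dagger Z_c$. This matrix has trace $t$, so every slice $F$ satisfies $\|F(I-Q)\|_{\rm op}\le\sqrt{t/w}$. Compress each slice to the range of $Q$. This does not increase the weight. Inserting the three copies of $Q$ one at a time shows that each trace changes by at most $3t\sqrt{t/w}$.

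At most $m^3$ entries change, and each can be corrected with width $1$ and weight $O(mn^{-1/3})$. The result has width at most $n/4$ and weight at most $\frac12\Phi(T)+O(m^4n^{-1/3})$. Lemma 4 gives the upper bound.

*2. Lower bound.* By the first part, it suffices to consider feasible triples with $\Delta\lesssim mn^{2/3}$. Theorem 10 provides a group isotope at distance $O(m^3)$ from $\delta$. By Lemma 7, this isotope is $\delta^*$.

Put $s=(\Delta/n)^{1/3}$, so that $0<s\lesssim m^{1/3}n^{-1/9}$. Call $\ell$ *near* if $|\Theta_\ell-\Theta_\ell^*|\le s$. By (7), all but $O(\Delta/s^2)=O(sn)$ lines are near. By (7) and (9), an active line has $|\Theta_\ell-\Theta^*_\ell|\gtrsim n/\Delta$. This exceeds $1$ for large $n$, so active lines are not near.

Let $a$ be an active row. For $(1-O(s))n$ of the cells $(a,b,c)$ of $\delta$ on this row, both $b$ and $c$ are near. Such a cell contains an inactive line, so it is also a cell of $\delta^*$, and $A_a^*=(B_b^*C_c^*)^\dagger$. Since $|x_a|\ge1$, Lemma 3 gives

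$$D_{abc}\ge2(1-O(s))\,|x_a|^2.$$

The same holds for active columns and symbols. Each cell used has exactly one active line, so none is counted twice. All other defects are nonnegative, and (3) yields

$$\Delta\ge2(1-O(s))\sum_{\ell\text{ active}}|\Theta_\ell-\Theta_\ell^*|^2.$$

Set $(X,Y,Z)=n^{-1/3}(x,y,z)$ on active lines, and zero elsewhere. By (8), this is a cubic factorization of $T$ up to errors $O(s^{3/2})$ in at most $m^3$ entries. Correcting them costs weight $O(m^3s)$. Therefore

$$\Phi(T)\le(1+O(s))\,\Delta n^{-2/3}+O(m^3s)\le\Delta n^{-2/3}+O(m^4n^{-1/9}).\qquad■$$

It remains to find the cheapest ways to modify a group table. The next two lemmas are proved in Appendices A and B. In both, $\delta^*$ is a group isotope of order $n$, and $\delta\ne\delta^*$ is a quasigroup table of the same order.

**Lemma 12 (Weighted Distance Bound)** *Let $p$ be the least prime factor of $n$. Give the active lines positive weights $\omega_\ell$ such that $\omega_a\omega_b\omega_c\ge1$ for every cell of $\delta^*$ that is not a cell of $\delta$. Then $\sum_\ell\omega_\ell\ge\frac1{12}\log p$.*

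An *intercalate switch* exchanges the two symbols of a $2\times2$ Latin subsquare.

**Lemma 13 (The Two Cheapest Modifications)** *If $\delta$ arises from $\delta^*$ by an intercalate switch, then $n$ is even and $\Phi(\delta-\delta^*)=12$. Otherwise, $\Phi(\delta-\delta^*)\ge12\sqrt[3]3$. For the table of $\mathbb Z_n$, the value $12$ occurs when $2\mid n$, and the value $12\sqrt[3]3$ occurs when $3\mid n$.*

**Theorem 14 (Size of the Associativity Gap)** *For every $n\ge5$, with least prime factor $p$,*

$$\varepsilon_n\asymp n^{2/3}\log p.$$

*Moreover,*

$$\varepsilon_n=\begin{cases}12\,n^{2/3}+O(n^{5/9})&\text{if }p=2,\\[2pt]12\sqrt[3]3\,n^{2/3}+O(n^{5/9})&\text{if }p=3.\end{cases}$$

*For large even $n$, every table attaining $\varepsilon_n$ is one intercalate switch away from a group isotope.*

**Proof** Let $\delta$ not be a group isotope, and let $\Theta$ be feasible. If $\Delta>\eta_0n$, then $\Delta\gtrsim n^{2/3}\log n\ge n^{2/3}\log p$. Otherwise, Theorem 10 applies with $\delta^*\ne\delta$. By (9), the weights

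$$\omega_\ell=(2/n)^{2/3}|\Theta_\ell-\Theta_\ell^*|^2$$

satisfy the hypothesis of Lemma 12. That lemma and (7) give $\Delta\gtrsim n^{2/3}\log p$.

For the upper bound, we use the theorem of Szabados (2014): for every prime $p$, some Latin square is at nonzero distance at most $5\log_2p$ from the table of $\mathbb Z_p$. Make this modification within the subgroup of order $p$ in $\mathbb Z_n$. For large $n$, Lemma 7 shows that the result is not a group isotope. Lemma 4, with width and weight $O(\log p)$, then gives $\varepsilon_n\lesssim n^{2/3}\log p$. For the finitely many other $n$, the gap is finite by Remark 1, so they only affect the constant.

Finally, let $p\in\{2,3\}$ and let $n$ be large. The examples for Lemma 13, constructed in Appendix B, are at distance $2p$ from $\mathbb Z_n$. They are not group isotopes, by Lemma 7, and Theorem 11 gives the stated upper bounds.

In particular, $\varepsilon_n<18n^{2/3}$. By Theorem 10, any table attaining $\varepsilon_n$ is therefore at distance $O(1)$ from a group isotope. Theorem 11 and Lemma 13 give the matching lower bounds and the last assertion. ■

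## 6. Conclusion and Future Work

The regular representation describes all feasible points of the HyperCube problem up to an excess proportional to $n$, and in general no further. Within this range, an excess below a constant multiple of $n^{2/3}\log p$ certifies that the table is exactly a group isotope. The gap grows with $n$ in absolute terms, but its ratio to the floor $3n^2$ has order $n^{-4/3}\log p$. This is the relative accuracy needed to recognize all group isotopes from the optimal value alone.

We have not determined the leading constant of $\varepsilon_n$ when $p\ge5$. Theorems 10 and 11 reduce this to minimizing $\Phi$ over small modifications of group tables. Our arguments also use the Latin-square property throughout, so they do not give the size of the gap for the non-cancellative operations considered by Huh, Horesh and Jeong (2025).

## Appendix A. The Weighted Distance Bound

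With all weights equal to $1$, Lemma 12 is the logarithmic distance bound of Drápal and Kepka (1985, 1989), up to its constant. The reduction to a prime and the use of determinants come from that line of work. Weights require a finer determinant estimate, because a small total weight no longer bounds the number of active lines linearly.

**Proof of Lemma 12** Write $t=\sum_\ell\omega_\ell$. By AM–GM, $t\ge3$, which settles $p=2$. Assume that $p$ is odd.

A *trade* in a group $\Gamma$ is a pair of nonempty sets $T^-,T^+\subset\Gamma^3$ such that:

- $ab=c$ on $T^-$, and $ab\ne c$ on $T^+$;
- $T^-$ and $T^+$ have the same projections, as multisets, to each pair of coordinates.

After relabelling, the cells of $\delta^*$ not in $\delta$ and the cells of $\delta$ not in $\delta^*$ form a trade. We prove the bound for all trades with $\omega_a\omega_b\omega_c\ge1$ on $T^-$, in all groups whose order has no prime factor below $p$. We use induction on $|\Gamma|$. The trivial group has no trade.

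*1. A determinant divisible by a large prime.* Every group of odd order is solvable (Feit and Thompson, 1963). So there is a surjective homomorphism $h:\Gamma\to\mathbb Z_q$ for some prime $q\ge p$.

Suppose first that $h(a)+h(b)=h(c)$ on all of $T^+$. Fix $(a_0,b_0,a_0b_0)\in T^-$, and keep only the triples of $T^\pm$ with $h(a)=h(a_0)$ and $h(b)=h(b_0)$. Any two coordinates determine whether a triple is kept, so we still have a trade. The map

$$(a,b,c)\mapsto(a_0^{-1}a,\ bb_0^{-1},\ a_0^{-1}cb_0^{-1})$$

carries it to a trade in $\ker h$. It inherits weights of total at most $t$, and induction applies.

Otherwise, let $M^\pm$ be the zero-one incidence matrices with rows indexed by $T^\pm$ and columns indexed by the lines of the trade. Equality of projections gives $(M^-)^\top M^-=(M^+)^\top M^+$. Hence appending the rows of $M^+$ to $M^-$ does not increase the rank over $\mathbb Q$.

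It does increase the rank modulo $q$. Indeed, the vector with entries $h(a),h(b),-h(c)$ on the three types of line is annihilated by $M^-$ but not by $M^+$. So $M^-$ has smaller rank modulo $q$ than over $\mathbb Q$. It therefore has a square submatrix whose determinant is a nonzero multiple of $q$. Let $N$ be a smallest such submatrix.

*2. Counting terms of the determinant.* Let $\deg\ell$ be the number of ones in column $\ell$ of $N$. Minimality gives $\deg\ell\ge2$, since otherwise we could expand along that column. Call a column *heavy* if $\omega_\ell\ge1$ and *light* otherwise. Let $k\le t$ be the number of heavy columns of $N$.

Every triple of $T^-$ has a line of weight at least $1$. Thus row $i$ of $N$ has $j_i\le2$ ones in light columns. Counting these ones in two ways gives

$$\sum_{\ell\text{ light}}(\deg\ell-2)+\sum_i(2-j_i)=2k,\tag{10}$$

and all summands are nonnegative.

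A nonzero term of $\det N$ matches columns to rows. We claim that it is determined by the partners of the heavy columns and of the light columns of degree at least $3$. Two different matchings that agree there would differ along an alternating cycle whose columns are all light and of degree $2$. These columns have no ones outside the cycle. So $N$ is block triangular after permutations, and one diagonal block is the identity plus a cyclic permutation. That block has determinant $0$ or $\pm2$. Since $q$ is odd, the complementary block must be nonempty and have determinant a nonzero multiple of $q$. This contradicts minimality and proves the claim.

Using $d\le3^{d-2}$ for $d\ge3$, together with (10), we obtain

$$q\le|\det N|\le9^k\prod_{\ell\text{ heavy}}\deg\ell.\tag{11}$$

*3. Bounding the heavy degrees.* We estimate $\sum_{\ell\text{ heavy}}\deg\ell/\omega_\ell$ row by row. By (10), at most $2k$ rows have $j_i<2$, and each contributes at most $3$. A row with ones in two light columns $u,v$ and in a heavy column $\ell$ contributes

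$$1/\omega_\ell\le\omega_u\omega_v\le\tfrac12(\omega_u+\omega_v).$$

Together, the latter rows contribute at most $\frac12\sum_{u\text{ light}}\omega_u\deg u\le t+k$, again by (10). The whole sum is therefore at most $t+7k\le8t$.

Finally, $\log\deg\ell=\log(\deg\ell/\omega_\ell)+\log\omega_\ell\le\deg\ell/\omega_\ell+\omega_\ell$. Substituting in (11) gives $\log p\le\log q\le t\log9+9t\le12t$. ■

## Appendix B. The Two Cheapest Modifications

**Proof of Lemma 13** Put $T=\delta-\delta^*$.

*1. A nuclear-norm bound.* Let $F$ be the matrix with entries $F_{a,(b,c)}=T_{abc}$, where $a$ runs over the active rows. Let $\nu$ be its nuclear norm. Consider a cubic factorization whose three families have weights $t_X,t_Y,t_Z$. It expresses $F$ as a product of two matrices with Frobenius norms at most $\sqrt{t_X}$ and $\sqrt{t_Yt_Z}$. Hence $\nu^2\le t_Xt_Yt_Z\le(t/3)^3$, and

$$\Phi(T)\ge6\,\nu^{2/3}.\tag{12}$$

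By cyclicity, the same bound holds with columns or symbols in place of rows.

Put $L=FF^\dagger$, so that $\nu=\operatorname{Tr}\sqrt L$. An active row has at least two changed positions, so $L_{aa}\ge4$. Since both tables are Latin squares, $L_{aa'}\le0$ for $a\ne a'$, and $L$ has zero row sums. Thus $L$ is the Laplacian of a weighted graph on $k\ge2$ vertices.

- If $k=2$, then $\nu^2=\operatorname{Tr}L\ge8$.
- If $k=3$, let $w_1\le w_2\le w_3$ be the edge weights, so that $w_1+w_2\ge4$. The two nonzero eigenvalues of $L$ have sum at least $12$. Their product is
$$3(w_1w_2+w_2w_3+w_3w_1)\ge3\big((w_1+w_2)^2-w_1^2\big)\ge\tfrac94(w_1+w_2)^2\ge36.$$
Hence $\nu^2\ge12+2\sqrt{36}=24$.
- If $k\ge4$, let $\Lambda$ be the diagonal part of $L$. Since $L\preceq2\Lambda$, the matrix $(2\Lambda)^{-1/2}F$ has operator norm at most $1$. Pairing it with $F$ gives $\nu\ge\sum_a\sqrt{L_{aa}/2}\ge4\sqrt2$, so $\nu^2\ge32$.

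By (12), we always have $\Phi(T)\ge12$. We have $\Phi(T)\ge6\sqrt[3]{24}=12\sqrt[3]3$ unless there are exactly two active lines of each type. In that case, the modification is an intercalate switch. An intercalate in a group gives $ab=a'b'$ and $ab'=a'b$ with $a\ne a'$. Then $a^{-1}a'$ has order two, so $n$ is even.

*2. Matching constructions.* Let $q\in\{2,3\}$ divide $n$. In the table of $\mathbb Z_n$, exchange two rows of the subtable on the subgroup of order $q$. This changes $2q$ positions, and for $q=2$ it is an intercalate switch.

The difference tensor is $T_{abc}=u_aM_{bc}$, where $u=(1,-1)$ and $M$ is a $q\times q$ cyclic shift minus the identity. Every intercalate switch has this form with $q=2$. The nuclear norm $\mu$ of $M$ is $2$ for $q=2$ and $2\sqrt3$ for $q=3$.

The singular value decomposition provides row vectors $Y_b$ and column vectors $Z_c$ with $Y_bZ_c=M_{bc}$ and $\sum_b|Y_b|^2=\sum_c|Z_c|^2=\mu$. Take the scalars $X_a=u_a$, and pad all factors with zeros to square matrices. Rescale the three families by factors with product $1$ so that their weights agree. The total weight is then $3(2\mu^2)^{1/3}$. Hence $\Phi(T)\le12$ for $q=2$ and $\Phi(T)\le12\sqrt[3]3$ for $q=3$, matching the lower bounds. ■
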